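# The Dimension of Principal Manifolds and Quantile Contours

Claude

*Autonomous unpublished manuscript*

### a sharp bound for measure transportation

**Abstract.** Transport-based nonlinear Principal Component Analysis reduces dimension by carrying a flat $k$-dimensional piece of the unit ball into the sample space $\mathbb R^d$. The standard assumption in that theory is a density locally bounded away from zero and infinity. The transport map is then only Hölder continuous, with an exponent that can be arbitrarily small, and it is not clear that any dimension is lost. We prove that the image of every smooth $k$-dimensional manifold has dimension at most $\lfloor (d+k)/2\rfloor$, whatever the density bounds, and that this value is attained for all $d$ and $k$. Thus every center-outward quantile contour has dimension exactly $d-1$, whereas principal curves can be fractal as soon as $d\ge3$. The upper bound only requires a lower bound on the Jacobian of the inverse map. It also shows that the singular set of an optimal transport from a convex domain to a piecewise smooth one has box dimension at most $d-1$, with no continuity assumption on the densities.

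## 1 Introduction

Classical Principal Component Analysis (PCA) summarizes a distribution on $\mathbb R^d$ by a $k$-dimensional linear subspace. Measure transportation provides a way to bend that subspace: choose it in a reference space, and take its image by the gradient of a convex function that pushes a reference distribution forward to the distribution of interest. Gunsilius and Schennach (2023) do so with a Gaussian reference. Hallin, Nordhausen and Radojicic (2026), henceforth HNR, use the center-outward quantile function $\mathbf Q_\pm$ of Chernozhukov et al. (2017) and Hallin et al. (2021). Their *principal curves* are images of radii, selected by maximizing an expected squared arc length. Their *principal manifolds* are images of the cones spanned by these radii.

This construction presupposes that the image of a radius has a length, and that the image of a $k$-dimensional cone is a low-dimensional set. We determine how far this is true.

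### 1.1 Smoothness

For a positive Hölder density, $\mathbf Q_\pm$ is a diffeomorphism away from the origin, and there is no difficulty. HNR make this assumption in their consistency results. Their definitions, like much of the theory of center-outward quantiles, are posed in the larger class $\mathcal P^d_\pm$ of densities locally bounded away from zero and infinity. That class includes histograms and other discontinuous densities.

In $\mathcal P^d_\pm$, regularity theory says little about the image of a *given* manifold. An $\alpha$-Hölder map multiplies dimension by at most $1/\alpha$, but the exponent of Caffarelli (1992) tends to zero as the density bounds move apart (Wang, 1995). Monotonicity and Sobolev estimates (Alberti and Ambrosio, 1999; De Philippis et al., 2013) control *almost every* member of a family of lines or spheres. This is not enough for a procedure that looks for the longest one.

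Quasiconformal maps have the same kind of Hölder and Sobolev regularity, and they can send a segment to a set of dimension arbitrarily close to $d$ (Gehring and Väisälä, 1973). For the monotone quasiconformal maps studied by Kovalev and Onninen (2009), images of lines have dimension one, though possibly infinite length. Transport maps are monotone, but in general they are not quasiconformal.

### 1.2 Dimension

We show that the largest possible dimension of the image of a smooth $k$-dimensional manifold is
$$
s=s(d,k):=\Big\lfloor \frac{d+k}{2}\Big\rfloor . \tag{1.1}
$$
In other words, *measure transportation preserves at least half of the codimension, rounded up*. The number (1.1) does not depend on the density bounds.

The rounding matters. It shows that the dimension of a smooth hypersurface is not distorted at all. For curves, the maximal dimensions in $\mathbb R^2,\mathbb R^3,\mathbb R^4,\mathbb R^5,\mathbb R^6,\dots$ are $1,2,2,3,3,\dots$.

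The bound is a theorem about convex functions $\psi$ with $\det D^2\psi\ge\lambda>0$. Caffarelli (1993) showed that the set where the gradient of such a function equals a given *point* has dimension less than $d/2$. We treat the set where the gradient belongs to a given *manifold*. In codimension one, the closest earlier result is the theorem of Chen et al. (2026) on singular sets of optimal transport, discussed in Section 3.3.

### 1.3 A convex-geometric approach

The proof of the upper bound uses no regularity theory. We cover the image by sections of $\psi$ and follow the total $s$-dimensional volume of their projections from one scale to the next. Within each section, one of two things happens to the manifold.

- It is nearly parallel to the subspace on which we project. Monotonicity then limits the overlap of the projections.
- It is not. The Jacobian bound then forces the projection of the section to be small.

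Several ingredients are classical. The volume bound for sections is standard (Caffarelli, 1993; Mooney, 2015). Our nets are a version of the cap coverings of Ewald et al. (1970), used together with their duals as in Arya et al. (2022). They are counted by an adaptation of the argument of Dudley (1974). The passage from polynomial to smooth maps follows Yomdin (1987).

Section 2 fixes notation and treats typical sign curves. Section 3 states the dimension bound and its consequences, Section 4 shows that it is sharp, and Section 5 concludes. All proofs are in Appendix A.

## 2 Principal manifolds: from typical to exceptional directions

### 2.1 Center-outward quantiles

Let $d\ge2$. Write $\mathbb S_d$ for the open unit ball, $\dot{\mathbb S}_d:=\mathbb S_d\setminus\{0\}$, and $\mathcal S_{d-1}$ for the unit sphere. The spherical uniform distribution $\mathrm U_d$ on $\mathbb S_d$ has density proportional to $|u|^{1-d}$.

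Let $\mathrm P\in\mathcal P^d_\pm$. There is an almost everywhere unique gradient of a convex function, $\mathbf Q_\pm=\nabla\phi$, pushing $\mathrm U_d$ forward to $\mathrm P$ (McCann, 1995). By Figalli (2018), it is a homeomorphism from $\dot{\mathbb S}_d$ onto the complement of a compact convex set, the median set. Its inverse is $\mathbf F_\pm=\nabla\psi$, where $\psi$ is the Legendre transform of $\phi$.

We consider three kinds of images:

- the *sign curves* $\mathbf Q_\pm((0,1)e)$, $e\in\mathcal S_{d-1}$;
- the manifolds $\mathbf Q_\pm(\mathfrak U\cap\dot{\mathbb S}_d)$, where $\mathfrak U$ is a $k$-dimensional polyhedral cone, which is the form of HNR's principal manifolds with the center removed;
- the *quantile contours* $\mathcal C_\tau:=\mathbf Q_\pm(\tau\mathcal S_{d-1})$, $0<\tau<1$.

Here $k$ always denotes a dimension, not a number of one-sided directions.

Let $N(A,\rho)$ be the least number of balls of radius $\rho$ covering a bounded set $A$. Its upper box dimension is $\dim_B A:=\limsup_{\rho\to0}\log N(A,\rho)/\log(1/\rho)$, which dominates its Hausdorff dimension $\dim_HA$. Lebesgue measure, in $\mathbb R^d$ or in a specified subspace, is written $|A|$.

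### 2.2 Typical sign curves

Fix $0<a<b<1$. Let $L(e)\in[0,\infty]$ be the length of the arc $\mathbf Q_\pm([a,b]e)$, defined as the supremum of its polygonal lengths. HNR's criterion, trimmed to $[a,b]$, is at most $L(e)^2$. An elementary argument shows that it is finite in almost every direction.

**Proposition 2.1.** *For every $\mathrm P\in\mathcal P^d_\pm$, we have $\int_{\mathcal S_{d-1}}L(e)^2\,\mathrm de<\infty$.*

The first principal direction, however, is a maximizer of the criterion. If the criterion is infinite in some direction, such a direction will be selected. We therefore need statements that hold without exception.

## 3 Dimension bounds

### 3.1 Convex potentials

**Assumption 3.1.** The set $D\subset\mathbb R^d$ is compact and convex, with nonempty interior. The function $\psi:D\to\mathbb R$ is convex and continuous. There is $\lambda>0$ such that $|\partial\psi(A)|\ge\lambda|A|$ for every compact $A\subset\operatorname{int}D$.

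Here $\partial\psi$ is the subdifferential relative to $D$, and the last condition says that $\det D^2\psi\ge\lambda$ in the sense of Alexandrov. No upper bound, differentiability or strict convexity is assumed. For $\Sigma\subset\mathbb R^d$, put
$$
\Sigma^*:=\{x\in D:\ \partial\psi(x)\cap\Sigma\ne\varnothing\}.
$$

**Theorem 3.1.** *Let Assumption 3.1 hold. Let $1\le k\le d-1$, let $s$ be as in (1.1), and let $\Sigma=\gamma([0,1]^k)$, where $\gamma$ maps a neighborhood of $[0,1]^k$ into $\mathbb R^d$.*

*(i) If $\gamma$ is $C^2$, then $N(\Sigma^*,\rho)\le C\rho^{-(d+k)/2}$ for $0<\rho\le1/2$.*

*(ii) If $\gamma$ is real analytic, then*
$$
N(\Sigma^*,\rho)\le\rho^{-s}\exp\big(C\sqrt{\log(1/\rho)}\big),\qquad0<\rho\le1/2 .
$$

*(iii) If $\gamma$ is $C^m$ with $m\geq 2$, then $\dim_B\Sigma^*\le s+kd/m$. In particular, if $\gamma$ is $C^\infty$,*
$$
\dim_B\Sigma^*\le\Big\lfloor\frac{d+k}2\Big\rfloor .
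$$

*The constants $C$ do not depend on $\rho$.*

When $d-k$ is even, (i) already gives the bound $s$. The main work is to gain half a dimension when $d-k$ is odd.

### 3.2 Principal manifolds and quantile contours

**Corollary 3.1.** *Let $X\sim\mathrm P\in\mathcal P^d_\pm$.*

*(i) For every $k$-dimensional $C^\infty$ submanifold $\Sigma$ of $\dot{\mathbb S}_d$, $1\le k\le d-1$,*
$$
k\le\dim_H\mathbf Q_\pm(\Sigma)\le\Big\lfloor\frac{d+k}2\Big\rfloor .
$$
*The upper bound also holds for the box dimension of the image of any compact subset of $\Sigma$.*

*(ii) Every quantile contour satisfies $\dim_H\mathcal C_\tau=\dim_B\mathcal C_\tau=d-1$. Moreover, for some $C=C(\mathrm P,\tau)$,*
$$
\mathrm P\big(\operatorname{dist}(X,\mathcal C_\tau)\le\varepsilon\big)\le\varepsilon\exp\big(C\sqrt{\log(1/\varepsilon)}\big),\qquad0<\varepsilon\le1/2 . \tag{3.1}
$$

Part (i) covers the principal manifolds, since a $k$-dimensional cone lies in a $k$-dimensional subspace. The same proof applies with a Gaussian reference distribution.

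Inequality (3.1) is a margin condition that holds at every level $\tau$. If an observation is perturbed by at most $\varepsilon$, in any way, the probability that it enters or leaves the quantile region of order $\tau$ is at most $\varepsilon^{1-o(1)}$. This is almost the rate available for smooth densities.

### 3.3 Comparison with partial regularity theory

Let $\Omega,\Omega'\subset\mathbb R^d$ be bounded open sets, carrying probability densities bounded away from zero and infinity. Let $T=\nabla\psi$ be the optimal map from $\Omega$ to $\Omega'$. Its *singular set* $S$ consists of the points of $\Omega$ having no neighborhood on which $T$ is a Hölder continuous homeomorphism onto an open set.

When $\Omega'$ is not convex, $S$ need not be empty. Figalli and Kim (2010) proved that $|S|=0$. Chen et al. (2026) proved that the singular set has Hausdorff dimension at most $d-1$, in a theorem stated for smooth domains and smooth densities. Since Assumption 3.1 is one-sided, Theorem 3.1 applies across the singularities, with $\Sigma$ a piece of $\partial\Omega'$.

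**Corollary 3.2.** *Suppose that $\partial\Omega'$ is covered by finitely many $C^\infty$ images of $[0,1]^{d-1}$.*

*(i) We have $\dim_HS\le d-1$.*

*(ii) If $\Omega$ is convex, then $\dim_BS\le d-1$. If, in addition, the covering maps are analytic, as for a polyhedron, then the $\varepsilon$-neighborhood of $S$ has volume at most $\varepsilon\exp(C\sqrt{\log(1/\varepsilon)})$ for $0<\varepsilon\le1/2$.*

Part (i) recovers the bound of Chen et al., here for measurable densities and an arbitrary source domain. Part (ii) is a quantitative estimate, valid up to $\partial\Omega$, which a bound on Hausdorff dimension does not provide.

## 4 Examples

### 4.1 Fractal principal manifolds

For $k=d-1$, the two bounds in Corollary 3.1(i) coincide. In all other cases the upper one is attained, even for flat $\Sigma$.

**Theorem 4.1.** *Let $1\le k\le d-2$ and $l:=\lfloor(d-k)/2\rfloor$. Let $\mathfrak U$ be a $k$-dimensional polyhedral cone.*

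*(i) Let $f$ be any Hölder map from the closed unit ball of $\mathbb R^k$ to $\mathbb R^l$. There is $\mathrm P\in\mathcal P^d_\pm$, with standard Gaussian density outside a compact set, such that $\mathbf Q_\pm$ maps a $k$-dimensional disc in $\mathfrak U$ onto an affine copy of the graph of $f$. The disc can be taken arbitrarily small, and centered at any point of $\dot{\mathbb S}_d$ in the relative interior of $\mathfrak U$.*

*(ii) There is $\mathrm P\in\mathcal P^d_\pm$, with finite moments of all orders, such that*
$$
\dim_H\mathbf Q_\pm(\mathfrak U\cap\dot{\mathbb S}_d)=\Big\lfloor\frac{d+k}2\Big\rfloor .
$$

The construction perturbs a quasi-homogeneous convex function of the type introduced by Wang (1995).

Take $k=1$ and a map $f$ of unbounded variation in (i), and place the disc inside the trimming interval. HNR's trimmed criterion is then infinite along $\mathfrak U$. It is finite in every other direction, because the potential constructed in the proof is $C^2$ away from the disc and the origin. So in $\mathbb R^3$ the *first principal curve* can contain an affine copy of a Brownian graph, or have dimension arbitrarily close to two. In $\mathbb R^5$, one of its planar projections can fill a square.

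### 4.2 Infinite length in the plane

In the plane, all sign curves have dimension one. They need not have finite length, even for continuous densities. This is a counterpart of the example of Kovalev and Onninen (2009).

**Proposition 4.1.** *There is a continuous positive density on $\mathbb R^2$, standard Gaussian outside a compact set, for which a compact arc of a sign curve has infinite length.*

Such an arc has infinite one-dimensional Hausdorff measure. The exponential factor in Theorem 3.1(ii) therefore cannot, in general, be replaced by a constant.

## 5 Conclusion and outlook

Under the standard assumptions of center-outward quantile theory, transport-based PCA does reduce dimension. The guaranteed reduction is from $d$ to $\lfloor(d+k)/2\rfloor$ rather than to $k$, and no better guarantee holds for all $k$-dimensional cones. Quantile contours always have the expected dimension. Arc length is more fragile: continuity of the density does not suffice for a length criterion to be finite.

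Two questions remain open here. We have not identified the optimal subpolynomial factor in Theorem 3.1(ii). Nor have we determined the sharp bound for manifolds of finite smoothness and odd codimension.

## Appendix A. Proofs

### A.1 Proof of Proposition 2.1

Let $\phi_\varepsilon$ be a mollification of $\phi$, and let $M$ bound $|\nabla\phi_\varepsilon|$ on $\{|u|\le b\}$ for all small $\varepsilon$. A positive semidefinite matrix $A$ satisfies $|Ae|^2\le\langle Ae,e\rangle\operatorname{tr}A$. By the Cauchy–Schwarz inequality, the length $L_\varepsilon(e)$ of $\nabla\phi_\varepsilon([a,b]e)$ satisfies
$$
L_\varepsilon(e)^2\le\int_a^b\langle D^2\phi_\varepsilon(re)e,e\rangle\,\mathrm dr\int_a^b\Delta\phi_\varepsilon(re)\,\mathrm dr\le2M\int_a^b\Delta\phi_\varepsilon(re)\,\mathrm dr .
$$
Hence $\int L_\varepsilon^2\,\mathrm de\le2Ma^{1-d}\int_{|u|\le b}\Delta\phi_\varepsilon\le CM^2$, by the divergence theorem. Length is lower semicontinuous under uniform convergence, so Fatou's lemma concludes. $\square$

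### A.2 Proof of Theorem 3.1

The proof rests on five lemmas. Constants $c,C>0$ depend only on $d$, $D$, $\lambda$, the oscillation of $\psi$, a bound for the $C^2$ norm of $\gamma$, and, from Lemma A.5 on, the number $n_0$ in (A.2) below.

#### A.2.1 Sections and nets

For $u\in\mathbb R^d$ and $h\ge0$, define
$$
g_u(x):=\psi(x)-\langle u,x\rangle-\min_D\big(\psi-\langle u,\cdot\rangle\big),\qquad K_h(u):=\{x\in D:g_u(x)\le h\}.
$$
Then $\Sigma^*=\bigcup_{u\in\Sigma}K_0(u)$. Note that $g_v-g_u$ is affine, with gradient $u-v$. For $h>0$, the *section* $K_h(u)$ is a convex body, and
$$
\|w\|_{u,h}:=\frac1h\max_{x,y\in K_h(u)}\langle w,x-y\rangle
$$
is a norm on $\mathbb R^d$.

For a convex body $K$, let $\frac12K$ be its image by the homothety of ratio $1/2$ about its barycenter. When the barycenter is the origin, $-K\subset dK$. Hence, for any convex body $K$ and $x\in\frac12K$, we have $x+(K-K)/(2d+2)\subset K$. It follows that every affine function $a$ satisfies
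$$
\operatorname{osc}_Ka\le(2d+2)\big(a(x)-\min_Ka\big),\qquad x\in\tfrac12K . \tag{A.1}
$$

**Lemma A.1.** *(i) If $0<h\le H$ and $x_0\in K_0(u)$, then*
$$
K_h(u)\subset K_H(u)\subset x_0+\frac Hh\big(K_h(u)-x_0\big).
$$
*Hence $\|\cdot\|_{u,H}\le\|\cdot\|_{u,h}\le(H/h)\|\cdot\|_{u,H}$.*

*(ii) If $u\in\Sigma$ and $0<h\le1$, then $K_h(u)$ contains a ball of radius $ch$, and $|K_h(u)|\le Ch^{d/2}$.*

*(iii) If $\|v-u\|_{u,h}\le1/8$, then $K_{h/2}(u)\subset K_h(v)\subset K_{2h}(u)$. Hence the norms $\|\cdot\|_{u,h}$ and $\|\cdot\|_{v,h}$ agree within a factor $2$.*

*Proof.* Part (i) follows from the convexity of $g_u$ and $g_u(x_0)=0$. Taking $H$ so large that $K_H(u)=D$ gives the ball in (ii).

For the volume bound, let $K=K_h(u)$, $x\in\frac12K$ and $v\in\partial\psi(x)$. The affine function $g_v-g_u$ is at least $-h$ on $K$ and is nonpositive at $x$. By (A.1), $\|v-u\|_{u,h}\le2d+2$. By John's lemma, the unit ball of this norm has volume at most $Ch^d/|K|$. Assumption 3.1 now gives $\lambda2^{-d}|K|\le Ch^d/|K|$.

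For (iii), put $\ell(x):=\langle v-u,x-x_0\rangle$. By (i), $|\ell|\le\frac18\max(h,g_u)$ on $D$. Thus $\min_D(g_u-\ell)\in[-h/8,0]$. Since $g_v=g_u-\ell-\min_D(g_u-\ell)$, we obtain
$$
|g_v-g_u|\le\tfrac14\max(h,g_u).
$$
Both inclusions follow, and (i) gives the comparison of norms. $\square$

Call $u$ and $v$ *$A$-neighbors at height $h$* if their norms agree within a factor $A$, and $u-v$ has length at most $A$ in both. A neighbor of a neighbor is again a neighbor, with a constant depending only on the two given ones.

**Lemma A.2.** *Let $x\in\frac12K_h(u)$ and $y\in\frac12K_h(v)$. If $\langle u-v,x-y\rangle\le h$, then $u$ and $v$ are $C$-neighbors at height $h$.*

*Proof.* Let $a=g_v-g_u$. Then $a\ge-h$ on $K_h(u)$, and
$$
a(x)=a(y)+\langle u-v,x-y\rangle\le2h.
$$
By (A.1), $|a|\le Ch$ on $K_h(u)$. Hence $\|u-v\|_{u,h}\le C$ and $K_h(u)\subset K_{Ch}(v)$. By Lemma A.1(i), $\|\cdot\|_{u,h}\le C\|\cdot\|_{v,h}$. Now exchange $u$ and $v$. $\square$

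Put $\delta:=1/(16\sqrt d)$. A set $\mathcal N\subset\Sigma$ is *separated at height $h$* if $\|v-u\|_{u,h}\ge\delta$ for all distinct $u,v\in\mathcal N$. Such a set is finite, because $\|w\|_{u,h}\le C|w|/h$. We use two further facts.

**(N1)** The number of $A$-neighbors of a given point in a separated set is bounded in terms of $A$ and $d$. Indeed, in the norm of that point, they lie in a ball of radius $A$ and are at least $\delta/A$ apart.

**(N2)** If $\mathcal N$ is a maximal separated subset of a set $\Sigma'\subset\Sigma$, then each $v\in\Sigma'$ satisfies $\|v-u\|_{u,h}\le2\delta$ for some $u\in\mathcal N$. This follows from maximality and Lemma A.1(iii). In particular, $K_h(v)\subset K_{2h}(u)$.

We say that $\mathcal N$ *lies along* a set $Z$ if, for each $u\in\mathcal N$, there is $\bar u\in Z$ with $\|\bar u-u\|_{u,h}\le1/8$. By Lemma A.1(iii), $u$ and $\bar u$ are then $2$-neighbors.

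#### A.2.2 Counting and projecting

**Lemma A.3.** *Let $0\le j\le k$, and let $\sigma:[0,1]^j\to\mathbb R^d$ have $C^2$ norm at most that of $\gamma$. If $\mathcal N$ is separated at height $h\le1$ and lies along the image of $\sigma$, then $\#\mathcal N\le Ch^{-j/2}$.*

*Proof.* For $j=0$, this is (N1). Let $j\ge1$. Write $\bar u=\sigma(t_u)$, and let $x_u$ be the barycenter of $K_h(\bar u)$. Since $D$ is bounded, Taylor's formula at $t_u$ and at $t_v$ gives
$$
\langle\bar u-\bar v,x_u-x_v\rangle\le\big\langle t_u-t_v,\ D\sigma(t_u)^{\!\top}x_u-D\sigma(t_v)^{\!\top}x_v\big\rangle+C_0|t_u-t_v|^2 .
$$
Set $\xi_u:=(C_0+1)t_u+D\sigma(t_u)^{\!\top}x_u\in\mathbb R^j$. Then
$$
\langle\bar u-\bar v,x_u-x_v\rangle\le\langle t_u-t_v,\xi_u-\xi_v\rangle-|t_u-t_v|^2\le|\xi_u-\xi_v|^2 .
$$
The points $\xi_u$ lie in a ball of radius $C$, which we cover by $Ch^{-j/2}$ cubes of diameter $\sqrt h$. If $\xi_u$ and $\xi_v$ lie in the same cube, then $\bar u$ and $\bar v$ are $C$-neighbors by Lemma A.2. So are $u$ and $v$, with a larger $C$. By (N1), each cube accounts for at most $C$ points of $\mathcal N$. $\square$

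Fix an $s$-dimensional linear subspace $E$, and let $\pi$ be the orthogonal projection onto it.

**Lemma A.4.** *If $\mathcal N$ is separated at height $h$ and lies along a translate of $E$, then*
$$
\sum_{u\in\mathcal N}|\pi K_h(u)|\le C\,\Big|\bigcup_{u\in\mathcal N}\pi K_{2h}(u)\Big| .
$$

*Proof.* Let $J_u:=\pi(\frac12K_h(\bar u))$. By Lemma A.1, $J_u\subset\pi K_{2h}(u)$ and $|J_u|\ge4^{-s}|\pi K_h(u)|$.

Suppose that $J_u$ meets $J_v$. There are then $x\in\frac12K_h(\bar u)$ and $y\in\frac12K_h(\bar v)$ with $x-y\in E^\perp$. As $\bar u-\bar v\in E$, we have $\langle\bar u-\bar v,x-y\rangle=0$. By Lemma A.2, $u$ and $v$ are $C$-neighbors. By (N1), no point belongs to more than $C$ of the sets $J_u$, and the claim follows. $\square$

#### A.2.3 From one scale to the next

We now assume that
$$
\text{for every closed solid ellipsoid }\mathcal E,\quad [0,1]^k\cap\gamma^{-1}(\mathcal E)\ \text{ has at most }n_0\text{ connected components.} \tag{A.2}
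$$
Define
$$
W(h):=\sup\Big\{\sum_{u\in\mathcal N}|\pi K_h(u)|:\ \mathcal N\subset\Sigma\text{ separated at height }h\Big\}.
$$

**Lemma A.5.** *Under (A.2), for all $\theta,H\in(0,1]$,*
$$
W(\theta H)\le C\,W(H)+C\theta^{-d-1}. \tag{A.3}
$$
*Consequently, $W(h)\le\exp(C\sqrt{\log(1/h)})$ for $0<h\le1/2$.*

The essential point is that the coefficient of $W(H)$ does not depend on $\theta$.

*Proof.* Let $\mathcal N\subset\Sigma$ be separated at height $h:=\theta H$. Let $\mathcal M$ be a maximal subset of $\Sigma$ separated at height $H$. For $p\in\mathcal M$, John's lemma provides an ellipsoid $\mathcal E_p$ with
$$
\{u:\|u-p\|_{p,H}\le2\delta\}\subset\mathcal E_p\subset\{u:\|u-p\|_{p,H}\le1/8\}.
$$
By (N2), these ellipsoids cover $\Sigma$. For $u\in\mathcal E_p$, Lemma A.1 gives
$$
K_{2h}(u)\subset K_{2H}(u)\subset K_{4H}(p),\qquad\|\cdot\|_{u,h}\le\frac2\theta\|\cdot\|_{p,H}. \tag{A.4}
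$$

Fix $p$ and a connected component $T$ of $[0,1]^k\cap\gamma^{-1}(\mathcal E_p)$. Write $K:=K_H(p)$ and
$$
R(p,T):=\sum_{u\in\mathcal N\cap\gamma(T)}|\pi K_h(u)|.
$$

*Case 1: for all $v,v'\in\gamma(T)$, the distance from $v-v'$ to $E$ in the norm $\|\cdot\|_{p,H}$ is at most $\theta/16$.*

By (A.4), the set $\mathcal N\cap\gamma(T)$ lies along a translate of $E$ at height $h$. Lemma A.4, (A.4) and Lemma A.1(i) give
$$
R(p,T)\le C|\pi K_{4H}(p)|\le C|\pi K|.
$$
By (A.2), the pairs $(p,T)$ in this case contribute at most $CW(H)$ in total.

*Case 2: that distance exceeds $\theta/16$ for some $v,v'\in\gamma(T)$.*

The dual unit ball of $\|\cdot\|_{p,H}$ is $(K-K)/H$. By the Hahn–Banach theorem, there is $z\in(K-K)\cap E^\perp$ with $\langle v-v',z\rangle\ge\theta H/16$. Since $|v-v'|\le C\operatorname{diam}T$,
$$
|z|\ge\frac{c\,\theta H}{\operatorname{diam}T}.
$$
The slice $(K-K)\cap E^\perp$ has dimension $d-s\ge1$. It contains $\pm z$ and, by Lemma A.1(ii), a ball of radius $cH$ centered at the origin. Hence
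$$
|(K-K)\cap E^\perp|\ge c|z|H^{d-s-1}\ge\frac{c\,\theta H^{d-s}}{\operatorname{diam}T}.
$$
Also $|\pi K|\,|(K-K)\cap E^\perp|\le C|K|$. This is an identity up to a constant for ellipsoids, and follows in general from John's lemma. Since $|K|\le CH^{d/2}$ and $s\ge(d+k-1)/2$, we obtain
$$
|\pi K|\le C\theta^{-1}H^{s-d/2}\operatorname{diam}T\le C\theta^{-1}H^{(k-1)/2}\operatorname{diam}T .
$$

By (A.4), the points of $\mathcal N\cap\mathcal E_p$ are at least $\delta\theta/2$ apart in the norm $\|\cdot\|_{p,H}$. There are therefore at most $C\theta^{-d}$ of them, and each satisfies $|\pi K_h(u)|\le C|\pi K|$. Thus
$$
R(p,T)\le C\theta^{-d-1}H^{(k-1)/2}\operatorname{diam}T . \tag{A.5}
$$

It remains to sum the diameters. Each $T$ is connected, so its coordinate projections are intervals, and its diameter is at most the sum of their lengths. Let $\Sigma_{i,r}:=\gamma(\{t\in[0,1]^k:t_i=r\})$. Then
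$$
\sum_{p,T}\operatorname{diam}T\le n_0\sum_{i=1}^k\int_0^1\#\{p\in\mathcal M:\mathcal E_p\cap\Sigma_{i,r}\ne\varnothing\}\,\mathrm dr\le CH^{-(k-1)/2}.
$$
The last step is Lemma A.3 with $j=k-1$, since the points being counted lie along $\Sigma_{i,r}$ at height $H$. By (A.5), Case 2 contributes at most $C\theta^{-d-1}$ in total. This proves (A.3).

Finally, $W(1)\le C$ by Lemma A.3. Given $h\le1/2$, take $n=\lceil\sqrt{\log(1/h)}\rceil$ and $\theta=h^{1/n}$. Iterating (A.3) $n$ times gives
$$
W(h)\le C^{n}\theta^{-d-1}\le\exp\big(C\sqrt{\log(1/h)}\big).\qquad\square
$$

#### A.2.4 Covering by balls

Let $b_1(u,h)\ge\dots\ge b_d(u,h)$ be the semi-axes of the John ellipsoid of $K_h(u)$. For $u\in\Sigma$ and $h\le1$, Lemma A.1 gives
$$
b_d\ge ch,\qquad b_1\cdots b_d\le Ch^{d/2},\qquad b_i(u,2h)\le Cb_i(u,h). \tag{A.6}
$$
Moreover,
$$
N(K_{2h}(u),\rho)\le C\prod_{i=1}^d\max\big(1,b_i(u,h)/\rho\big). \tag{A.7}
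$$

*Proof of Theorem 3.1(i).* Take a maximal subset of $\Sigma$ separated at height $\rho$. By Lemma A.3, it has at most $C\rho^{-k/2}$ points. By (N2), the corresponding sets $K_{2\rho}(u)$ cover $\Sigma^*$. By (A.6) and (A.7), each is covered by $C\rho^{-d/2}$ balls of radius $\rho$. $\square$

For the other parts, we prove a slightly stronger statement. Under (A.2), there is $c_1>0$ such that, for all small $\rho$,
$$
N\Big(\bigcup_{v\in\Sigma}K_{c_1\rho^d}(v),\ \rho\Big)\le\rho^{-s}\exp\big(C\sqrt{\log(1/\rho)}\big). \tag{A.8}
$$

By (A.6) and $s\ge d/2$,
$$
b_{s+1}(u,h)^{s+1}\le Ch^{s+1-d/2}\le Ch . \tag{A.9}
$$
For $u\in\Sigma$, we may therefore let $h(u)$ be the largest $h\in\{1,\frac12,\frac14,\dots\}$ with $b_{s+1}(u,h)\le\rho$. For small $\rho$, (A.6) forces $h(u)\le1/2$, so that $b_{s+1}(u,2h(u))>\rho$. By (A.6), (A.9) and $s+1\le d$,
$$
c\rho\le b_{s+1}(u,h(u))\le\rho,\qquad h(u)\ge c_1\rho^d .
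$$
At height $h=h(u)$, inequality (A.7) and the Cauchy–Binet formula now give
$$
N(K_{2h}(u),\rho)\le C\rho^{-s}b_1\cdots b_s\le C\rho^{-s}\sum_E|\pi_EK_h(u)|, \tag{A.10}
$$
where $E$ runs over the coordinate subspaces of dimension $s$.

There are $O(\log(1/\rho))$ possible values $h$ of $h(u)$. For each, choose a maximal subset $\mathcal N_h$ of $\{u\in\Sigma:h(u)=h\}$ separated at height $h$. By (N2), the sets $K_{2h}(u)$, over all $h$ and $u\in\mathcal N_h$, cover the union in (A.8). Summing (A.10) and applying Lemma A.5 to each $h$ and $E$ proves (A.8).

To verify (A.2), we use a theorem of Gabrielov: the fibers of a compact subanalytic set under a coordinate projection have a uniformly bounded number of connected components (Bierstone and Milman, 1988, Theorem 3.14). For analytic $\gamma$, apply it to
$$
\{(t,q):t\in[0,1]^k,\ q(\gamma(t))\le0\},
$$
where $q$ ranges over polynomials of degree at most two whose coefficient vector has norm one. This gives (A.2). Adding the coefficients of $\gamma$ to the parameters shows that $n_0$ can be chosen uniformly over polynomial maps of bounded degree and bounded coefficients.

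*Proof of Theorem 3.1(ii).* Since (A.2) holds, this follows from (A.8), after enlarging $C$ to cover all $\rho\le1/2$. $\square$

*Proof of Theorem 3.1(iii).* Divide $[0,1]^k$ into $r^{-k}$ cubes of side $r$. On each, replace $\gamma$ by a Taylor polynomial of degree $m-1$. The error is $O(r^m)$. Once reparametrized on $[0,1]^k$, these polynomials have uniformly bounded coefficients, so (A.8) applies to their images with uniform constants.

We have $|g_u-g_v|\le C|u-v|$ on $D$, and hence $K_0(u)\subset K_{C|u-v|}(v)$. Choose $r^m$ comparable to a sufficiently small multiple of $\rho^d$. The sets in (A.8) associated with the polynomial pieces then cover $\Sigma^*$. Therefore
$$
N(\Sigma^*,\rho)\le\rho^{-s-kd/m}\exp\big(C'\sqrt{\log(1/\rho)}\big),
$$
where $C'$ also depends on $m$ and the $C^m$ norm of $\gamma$. $\square$

### A.3 Proofs of Corollaries 3.1 and 3.2

*Proof of Corollary 3.1.* Let $D$ be a closed ball disjoint from the median set. On $D$, the map $\mathbf F_\pm$ is bounded away from the origin, so the density of $\mathrm U_d$ is bounded on $\mathbf F_\pm(D)$. For compact $A\subset \operatorname{int}D$,
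$$
c|A|\le\mathrm P(A)=\mathrm U_d(\mathbf F_\pm(A))\le C|\partial\psi(A)|.
$$
Thus Assumption 3.1 holds on $D$.

A compact subset of $\Sigma$ is covered by finitely many smooth images of $[0,1]^k$. Its image by $\mathbf Q_\pm$ is covered by finitely many balls $D$ as above. Theorem 3.1(iii) gives the bound on box dimension, and countable stability gives the bound on Hausdorff dimension. The lower bound holds because $\mathbf Q_\pm$ is a homeomorphism and Hausdorff dimension dominates topological dimension.

Spheres are analytic, so Theorem 3.1(ii) bounds $N(\mathcal C_\tau,\varepsilon)$. The probability in (3.1) is at most $C\varepsilon^dN(\mathcal C_\tau,\varepsilon)$. $\square$

*Proof of Corollary 3.2.* Let $\mu$ and $\nu$ be the source and target distributions, and take $\psi$ convex and Lipschitz on $\mathbb R^d$. For compact $A\subset\Omega$, we have $\nu(\partial\psi(A))=\mu(A)$, because the slopes that belong to the subdifferentials at two distinct points form a Lebesgue-null set. Hence Assumption 3.1 holds on every closed ball in $\Omega$, and on $\overline\Omega$ if $\Omega$ is convex. By Theorem 3.1, all the asserted bounds hold for the relatively closed set
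$$
S_1:=\{x\in\Omega:\partial\psi(x)\cap\partial\Omega'\ne\varnothing\}.
$$

For $x\in\Omega$, the convex set $\partial\psi(x)$ meets $\overline{\Omega'}$. For $x\notin S_1$, it is therefore contained in $\Omega'$. It follows that $c\le\det D^2\psi\le C$ on $\Omega\setminus S_1$ in the sense of Alexandrov.

Call $x$ *exposed* if some supporting plane of $\psi|_\Omega$ touches its graph only above $x$. Near an exposed point, a solution of this two-sided inequality is strictly convex and $C^{1,\alpha}$ (Caffarelli, 1990, 1991). Thus $S\setminus S_1$ contains no exposed point. By Mooney (2015, Theorem 1.1), the non-exposed points of a convex function with $\det D^2\psi\ge c$ have zero $(d-1)$-dimensional Hausdorff measure. This proves (i).

Now let $\Omega$ be convex. The function $u\mapsto\max_{\overline\Omega}(\langle u,\cdot\rangle-\psi)$ is a potential for the inverse transport, whose target is convex. It is therefore differentiable on $\Omega'$ (Caffarelli, 1992). So every supporting plane of $\psi|_\Omega$ with slope in $\Omega'$ has a single contact point. Hence $S\subset S_1$, which proves (ii). $\square$

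### A.4 Proofs of Theorem 4.1 and Proposition 4.1

We use the regularized maximum
$$
{\max}_\eta(a,b):=\int\max(a+\eta r,b)\,\kappa_1(r)\,\mathrm dr,
$$
where $\kappa_1$ is a smooth even probability density supported in $[-1,1]$. It is smooth and convex, and equals $\max(a,b)$ when $|a-b|\ge\eta$. Its partial derivatives are nonnegative and sum to one. Applied to two $C^2$ functions with positive definite Hessians, it therefore yields another such function.

Let $\phi_0$ be the center-outward quantile potential of the standard Gaussian distribution. It is radial, and it is smooth with positive definite Hessian on $\dot{\mathbb S}_d$.

**Lemma A.6.** *Let $\Phi\in C^1(\mathbb R^d)$ be strictly convex, and let $Z$ be compact with $|Z|=|\nabla\Phi(Z)|=0$. Suppose that $\Phi$ is $C^2$ outside $Z$, with $\det D^2\Phi$ bounded away from zero and infinity. Let $B\subset\dot{\mathbb S}_d$ be a closed ball with center $u_0$.*

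*There are $a,b>0$ and $\mathrm P\in\mathcal P^d_\pm$ such that $\mathbf Q_\pm=\nabla\phi_0$ outside $B$, $\mathbf Q_\pm(B)=\nabla\phi_0(B)$, and*
$$
\mathbf Q_\pm(u_0+az)=\nabla\phi_0(u_0)+\frac ba\nabla\Phi(z)\qquad\text{for }z\text{ near }Z .
$$
*If $\det D^2\Phi$ extends continuously across $Z$, then $\mathrm P$ has a continuous density.*

*Proof.* Let $\ell$ be the tangent affine function of $\phi_0$ at $u_0$. Choose $\eta>0$ with $\phi_0-\ell\ge8\eta$ on $\partial B$. Choose $a$ so small that $u_0+aZ\subset\operatorname{int}B\cap\{\phi_0-\ell<\eta\}$. Then choose $b$ so small that
$$
\phi_1:=\ell+4\eta+b\,\Phi\big((\cdot-u_0)/a\big)
$$
lies between $\ell+3\eta$ and $\ell+5\eta$ on $B$.

Put $\phi:=\max_\eta(\phi_0,\phi_1)$ on $B$ and $\phi:=\phi_0$ elsewhere. Then $\phi=\phi_0$ near $\partial B$, and $\phi=\phi_1$ near $u_0+aZ$. The function $\phi$ is $C^1$ and strictly convex. For each $x\in\mathbb R^d$, the function $\phi-\langle x,\cdot\rangle$ attains its minimum in $\mathbb S_d$, because the radial derivative of $\phi$ tends to infinity at the boundary. So $\nabla\phi$ is a homeomorphism onto $\mathbb R^d$, and $\nabla\phi(B)=\nabla\phi_0(B)$.

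Let $\mathrm P$ be the image of $\mathrm U_d$ by $\nabla\phi$. By uniqueness, $\mathbf Q_\pm=\nabla\phi$. Outside null sets, the density of $\mathrm P$ at $\nabla\phi(u)$ is a constant times $|u|^{1-d}/\det D^2\phi(u)$. The remaining claims follow. $\square$

*Proof of Theorem 4.1.* Put $n:=d-k\ge2$. Use coordinates $(t,z)\in\mathbb R^k\times\mathbb R^n$ in which $\mathfrak U$ spans $\{z=0\}$, and let $z':=(z_1,\dots,z_l)$. After extending and rescaling $f$, we may assume that $|f(t)-f(t')|\le|t-t'|^\alpha$ on $\mathbb R^k$, with $0<\alpha<1$.

Set $a_i:=1-\alpha/2$ for $i\le l$ and $a_i:=\alpha/2$ for $l<i\le2l$. If $n$ is odd, set $a_n:=1/2$. Thus $\sum a_i=n/2$. Write $A_H:=\operatorname{diag}(H^{a_1},\dots,H^{a_n})$.

*Step 1: a quasi-homogeneous convex function.* Let $\varrho(\xi):=\sum_i|\xi_i|^{1/(1-a_i)}$. For $r>0$, define
$$
G(z,r):=\int_{\mathbb R^n}\big(\langle\xi,z\rangle-\varrho(\xi)-r\big)_+^3\,\varrho(\xi)^{-3-n/2}\,\mathrm d\xi .
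$$
Locally uniformly in $(z,r)$, the integrand is supported in a compact set avoiding $\xi=0$. Hence $G$ is $C^2$. Wherever $G>0$, its Hessian in $(z,r)$ is positive definite and $\partial_rG<0$.

The substitution $\xi\mapsto HA_H^{-1}\xi$ gives $G(A_Hz,Hr)=G(z,r)$. For $z\ne0$, we have $G(z,r)=0$ for large $r$, and $G(z,r)=G(A_{1/r}z,1)\to\infty$ as $r\downarrow0$. So the equation $G(z,w(z))=1$ defines a positive $C^2$ function $w$ on $\mathbb R^n\setminus\{0\}$. Implicit differentiation shows that $D^2w$ is positive definite. Moreover, $w(A_Hz)=Hw(z)$, and $w$ extends continuously by $w(0)=0$.

*Step 2: rounding the tip.* Choose $\beta>0$ with $\beta|z|^2\le1/4$ on $\{w\le1\}$. Let $w_1:=\max_{1/8}(w,\frac14+\beta|z|^2)$ on that set, and $w_1:=w$ elsewhere. Then $w_1$ is positive and $C^2$ on $\mathbb R^n$, with positive definite Hessian. Define
$$
F(\mu,z):=\mu\,w_1(A_\mu^{-1}z)\quad(\mu>0),\qquad F(0,z):=w(z).
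$$
We have $F(\mu,z)=w(z)$ whenever $w(z)\ge\mu$. So, away from $(0,0)$, the function $F$ is positive and $C^2$, and $D_z^2F$ is positive definite. Also $F(H\mu,A_Hz)=HF(\mu,z)$, and $\{F=1\}$ is compact.

*Step 3: the potential.* Let $\zeta\ge0$ be smooth on $\mathbb R^k$, zero exactly on $\{|t|\le1\}$, and constant outside a larger ball. Let $\kappa$ be a smooth compactly supported probability density on $\mathbb R^k$. For small $\varepsilon>0$, set $\omega(t,z):=F(\varepsilon^2\zeta(t)^2,z)$ and
$$
\Phi(t,z):=\frac{|t|^2}2+\omega(t,z)+\varepsilon\Big\langle z',\int f\big(t+\sqrt{\omega(t,z)}\,v\big)\kappa(v)\,\mathrm dv\Big\rangle .
$$
This function is continuous, and it is $C^2$ outside the disc $Z:=\{|t|\le1,\ z=0\}$.

Fix $(t_0,z_0)\notin Z$ and let $H:=\omega(t_0,z_0)$. Subtract from $\Phi$ the affine function
$$
|t_0|^2/2+\langle t_0,t-t_0\rangle+\varepsilon\langle z',f(t_0)\rangle,
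$$
substitute $t=t_0+\sqrt H\tau$ and $z=A_Hy$, and divide by $H$. The result is
$$
\tilde\Phi(\tau,y)=\frac{|\tau|^2}2+F(\mu(\tau),y)+\varepsilon\Big\langle y',\int\tilde f\big(\tau+\sqrt{F(\mu(\tau),y)}\,v\big)\kappa(v)\,\mathrm dv\Big\rangle,
$$
where
$$
\mu(\tau)=\frac{\varepsilon^2\zeta(t_0+\sqrt H\tau)^2}H,\qquad\tilde f(\tau)=\frac{f(t_0+\sqrt H\tau)-f(t_0)}{H^{\alpha/2}} .
$$

Let $y_0:=A_H^{-1}z_0$. The point $(\mu(0),y_0)$ lies in the compact set $\{F=1\}$. Furthermore,
$$
\nabla\mu(0)=2\varepsilon\sqrt{\mu(0)}\,\nabla\zeta(t_0)=O(\varepsilon),\qquad D^2\mu(0)=O(\varepsilon^2),\qquad|\tilde f(\tau)|\le|\tau|^\alpha .
$$
Derivatives of the integral can be placed on $\kappa$, so those of order at most two are bounded at $(0,y_0)$. Uniformly in $(t_0,z_0)$, we obtain
$$
\nabla\tilde\Phi(0,y_0)=O(1),\qquad D^2\tilde\Phi(0,y_0)=\begin{pmatrix}I&0\\0&D_z^2F(\mu(0),y_0)\end{pmatrix}+O(\varepsilon).
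$$
For small $\varepsilon$, this matrix is bounded and uniformly positive definite. The rescaling preserves Hessian determinants, because $\sum a_i=n/2$. Hence, outside $Z$, $D^2\Phi$ is positive definite and $c\le\det D^2\Phi\le C$.

Scaling the gradient bound back gives, for $H\le1$,
$$
\nabla\Phi(t_0,z_0)=(t_0,\varepsilon f(t_0),0)+O(H^{\alpha/2}).
$$
So $\Phi$ is $C^1$ on $\mathbb R^d$, and
$$
\nabla\Phi(t,0)=(t,\varepsilon f(t),0),\qquad|t|\le1 .
$$
Almost every segment avoids $Z$, so $\Phi$ is convex. It is strictly convex, since its Hessian is positive definite outside $Z$ and it equals $|t|^2/2$ on $Z$. The graph $\nabla\Phi(Z)$ is a null set. Lemma A.6 now proves (i).

*Step 4: attaining the bound.* A fractional Brownian field from $\mathbb R^k$ to $\mathbb R^l$ with index $\vartheta\in(0,1)$ is almost surely locally Hölder. Its graph over a ball almost surely has Hausdorff dimension $\min\{k/\vartheta,\ k+(1-\vartheta)l\}$ (Adler, 1977). As $\vartheta\downarrow0$, this tends to $k+l=s$.

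Choose sample functions $f_j$ whose graph dimensions tend to $s$. Choose disjoint closed balls $B_j\subset\dot{\mathbb S}_d$, centered in the relative interior of $\mathfrak U$, tending to $\mathcal S_{d-1}$, and satisfying $\operatorname{diam}\nabla\phi_0(B_j)\le1$. Carry out the construction for $f_j$ in $B_j$, for all $j$ at once.

Each compact subset of $\mathbb R^d$ meets only finitely many of the sets $\nabla\phi_0(B_j)$, so the resulting distribution belongs to $\mathcal P^d_\pm$. All its moments are finite, because $|\mathbf Q_\pm-\nabla\phi_0|\le1$. The set $\mathbf Q_\pm(\mathfrak U\cap\dot{\mathbb S}_d)$ has Hausdorff dimension at least $s$, and Corollary 3.1 gives equality. $\square$

*Proof of Proposition 4.1.* Let $\chi,\zeta\in C_c^\infty(\mathbb R)$, with $\chi(z)=z$ near $0$ and $\zeta=1$ on $[-\pi,\pi]$. Set
$$
\omega(p,z):=\zeta(p)\sum_{j\ge1}j^{-1/2}4^{-j}\cos(2^jp)\,\chi(2^jz).
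$$
This function is $C^1$ and compactly supported, and it is smooth for $z\ne0$. There,
$$
|\omega_{pp}|+|\omega_{zz}|\le C\sum_{j\ge1}j^{-1/2}\big(|\chi(2^jz)|+|\chi''(2^jz)|\big).
$$
The right-hand side is bounded and tends to zero as $z\to0$. For small $\varepsilon$, the function $G:=p^2/2-z^2/2+\varepsilon\omega$ is thus uniformly convex in $p$ and uniformly concave in $z$.

Its partial Legendre transform $\Phi(t,z):=\max_p\{tp-G(p,z)\}$ is convex and $C^1$, and
$$
\nabla\Phi\big(G_p(p,z),z\big)=\big(p,-G_z(p,z)\big).
$$
Both $(p,z)\mapsto(G_p,z)$ and $(p,z)\mapsto(p,-G_z)$ are homeomorphisms, so $\Phi$ is strictly convex. It is smooth outside a compact segment $Z$ of the line $\{z=0\}$. Its Hessian determinant equals $-G_{zz}/G_{pp}$, which is bounded away from zero and infinity and extends continuously across $Z$. The set $\nabla\Phi(Z)$ is a graph, hence null.

For $|t|\le\pi$,
$$
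\nabla\Phi(t,0)=\Big(t,\ -\varepsilon\sum_{j\ge1}j^{-1/2}2^{-j}\cos(2^jt)\Big).
$$
If the second coordinate had bounded variation, then $\sum_j j^{-1/2}\sin(2^jt)$ would be the Fourier series of a finite measure. A lacunary series with this property has square-summable coefficients (Zygmund, 1959, Chapter V), whereas $\sum_j1/j=\infty$. The arc therefore has infinite length, and Lemma A.6 concludes. $\square$

## References

Adler, R. J. (1977). Hausdorff dimension and Gaussian fields. *Ann. Probab.* 5, 145–151.

Alberti, G. and Ambrosio, L. (1999). A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* 230, 259–316.

Arya, R., Arya, S., da Fonseca, G. D. and Mount, D. M. (2022). Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms* 18.

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 5–42.

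Caffarelli, L. A. (1990). A localization property of viscosity solutions to the Monge–Ampère equation and their strict convexity. *Ann. of Math.* 131, 129–134.

Caffarelli, L. A. (1991). Some regularity properties of solutions of Monge Ampère equation. *Comm. Pure Appl. Math.* 44, 965–969.

Caffarelli, L. A. (1992). The regularity of mappings with a convex potential. *J. Amer. Math. Soc.* 5, 99–104.

Caffarelli, L. A. (1993). A note on the degeneracy of convex solutions to Monge Ampère equation. *Comm. Partial Differential Equations* 18, 1213–1217.

Chen, S., Li, Q.-R., Li, Y., Liu, J. and Wu, X. (2026). Hausdorff dimension of the singular set in optimal transport. arXiv:2610.28228.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* 45, 223–256.

De Philippis, G., Figalli, A. and Savin, O. (2013). A note on interior $W^{2,1+\varepsilon}$ estimates for the Monge–Ampère equation. *Math. Ann.* 357, 11–22.

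Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 227–236.

Ewald, G., Larman, D. G. and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17, 1–20.

Figalli, A. (2018). On the continuity of center-outward distribution and quantile functions. *Nonlinear Anal.* 177, 413–421.

Figalli, A. and Kim, Y.-H. (2010). Partial regularity of Brenier solutions of the Monge–Ampère equation. *Discrete Contin. Dyn. Syst.* 28, 559–565.

Gehring, F. W. and Väisälä, J. (1973). Hausdorff dimension and quasiconformal mappings. *J. London Math. Soc.* 6, 504–512.

Gunsilius, F. and Schennach, S. (2023). Independent nonlinear component analysis. *J. Amer. Statist. Assoc.* 118, 1305–1318.

Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49, 1139–1165.

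Hallin, M., Nordhausen, K. and Radojicic, U. (2026). Directional nonlinear principal components: a measure transportation approach. arXiv:2611.02158.

Kovalev, L. V. and Onninen, J. (2009). Variation of quasiconformal mappings on lines. *Studia Math.* 195, 257–274.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80, 309–323.

Mooney, C. (2015). Partial regularity for singular solutions to the Monge–Ampère equation. *Comm. Pure Appl. Math.* 68, 1066–1084.

Wang, X.-J. (1995). Some counterexamples to the regularity of Monge–Ampère equations. *Proc. Amer. Math. Soc.* 123, 841–845.

Yomdin, Y. (1987). Volume growth and entropy. *Israel J. Math.* 57, 285–300.

Zygmund, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge University Press.
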